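\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\W}{\mathcal W}
\newcommand{\Lo}{\mathsf L}
\newcommand{\Hi}{\mathsf H}
\begin{document}

\title{Majority opposition and strategy-proofness on a domain of single-peaked and single-dipped preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A public facility is to be placed in a compact subset of the line with at least three points. There are $n$ agents with strict preferences and publicly known types: $a$ are single-peaked and $d$ are single-dipped. \citet{gallo} describes the strategy-proof and type-anonymous rules for this problem. We ask how many agents may agree on a location that they prefer to the outcome. We show that some location is always opposed in this way by at most $2n/3$ agents. However, every strategy-proof rule, type-anonymous or not, is opposed at some profile by at least $\min\{a+\lfloor d/2\rfloor,\,d+\lfloor a/2\rfloor\}$ agents, which is $3n/4$ when $a=d$ is even. A rule that consults only one type attains this bound. Both results follow from characterizations that cover all simple games. For random rules that are strategy-proof in the sense of stochastic dominance, and infinitely many locations, we determine the best guarantee on expected opposition to within $3/2$ agents for all $a$ and $d$. In large societies it is $67\%$ when $a=d$, and $70\%$ for the worst composition.
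\end{abstract}

\textit{JEL-Numbers:} D70, D71, D72.

\section*{Introduction}

A city has chosen the site of a new stadium. Could a campaign for another site win a referendum, and by how much? We call the largest number of citizens who agree on a better site the \emph{opposition} to the decision. This paper studies how small the opposition can be kept by a procedure that is \emph{strategy-proof}, so that no citizen gains by lying.

When all preferences are single-peaked, incentives cost nothing. The median peak is strategy-proof and is never opposed by more than half of the agents \citep{black,moulin}. When all preferences are single-dipped, a majority vote between the two extreme locations has the same two properties. In that case strategy-proof rules use at most two locations \citep{bbm,manjunath}.

A stadium, though, attracts some citizens and repels others. \citet{agv} study a society in which each agent is publicly known to be either single-peaked or single-dipped. They show that strategy-proof rules work in two steps: the single-peaked agents preselect at most two locations, and a vote then decides between them. \citet{gallo} adds \emph{type-anonymity}, the equal treatment of agents of the same type. The first step then becomes a median and the second a ``double-quota majority method''. This family is large, and many of its members give a voice to both types. It is natural to hope that one of them inherits the majority property of the median, at least as far as the domain permits. We show that in general none does. We also find out how much can be gained by giving up type-anonymity or determinism.

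Let there be $a$ single-peaked and $d$ single-dipped agents, $n=a+d$, and let the set of locations be compact with at least three points. Our first result (Theorem~\ref{t1}) disregards incentives. Given a family of winning coalitions, the \emph{core} consists of the locations that no winning coalition can improve upon. The core is nonempty at all profiles if and only if every winning coalition contains a blocking coalition of a single type. In particular, some location always has opposition at most $2n/3$, however many locations there are.

The second result (Theorem~\ref{t2}) shows that a strategy-proof selection from the core exists if and only if the \emph{same} type serves for all winning coalitions. Hence every strategy-proof rule meets, at some profile, an opposition of at least
\[
\min\{a+\lfloor d/2\rfloor,\ d+\lfloor a/2\rfloor\}.
\]
This is $3n/4$ when $a=d$ is even. The bound is attained by a rule that ignores the smaller group. By this criterion, therefore, nothing is gained by combining the two steps or by dropping type-anonymity. The bound also holds for the realized outcome of any random rule that is strategy-proof in the sense of stochastic dominance.

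Randomization can help if the rival site must be named before the lottery is drawn. Our third result (Theorem~\ref{t3}) determines by how much. With infinitely many locations, the best guarantee on expected opposition lies between $V(a,d)-3/2$ and $V(a,d)$, where
\begin{equation}\label{V}
V(a,d)=
\begin{cases}
n-\dfrac{2d^2}{4d-a} & \text{if } a\le 2d/3,\\[8pt]
\dfrac{41a+26d}{50} & \text{if } 2d/3\le a\le 3d/2,\\[8pt]
d+\dfrac a2 & \text{if } a\ge 3d/2.
\end{cases}
\end{equation}
The upper bound is achieved by a lottery over the rules of \citet{gallo}. The lower bound applies to all strategy-proof random rules, with no assumption of anonymity, unanimity or decomposability into deterministic rules. The table gives the best guarantees as shares of a large society with infinitely many locations.

\begin{center}
\begin{tabular}{lccc}
\hline
 & $a=d$ & $a=3d/2$ & worst composition\\
\hline
deterministic rules, no incentive constraint & $2/3$ & $2/3$ & $2/3$\\
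strategy-proof deterministic rules & $3/4$ & $7/10$ & $3/4$\\
strategy-proof random rules, in expectation & $67/100$ & $7/10$ & $7/10$\\
\hline
\end{tabular}
\end{center}

Minimizing the opposition is the criterion of \citet{simpson} and \citet{kramer}. On the unrestricted domain, no supermajority short of unanimity secures a nonempty core once there are enough alternatives \citep{nakamura}. \citet{greenberg} obtains a threshold that depends on the dimension of the policy space, but he requires convex preferences, which excludes single-dipped agents. For our two types of agents, \citet{fs} bound the loss of welfare caused by strategy-proofness when utilities are given by distances. Our criterion is ordinal and our preferences need not be symmetric. \citet{blr} bound the probability that a strategy-proof random rule can give to a Condorcet winner on the unrestricted domain. Our lower bound for random rules starts from the analysis of adjacent swaps in \citet{gibbard}, which \citet{farace} extends to a class of restricted domains common to all agents. We are not aware of earlier bounds on the opposition for the mixed domain.

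Section~\ref{s1} sets up the model and Section~\ref{s2} collects preliminary facts. Sections~\ref{s3}, \ref{s4} and \ref{s5} treat the core, strategy-proof rules and random rules in turn. Section~\ref{s6} proves the lower bound for random rules, and Section~\ref{s7} concludes.

\section{The basic model and definitions}\label{s1}

The set of alternatives is a compact set $X\subset\mathbb R$ with $|X|\ge3$. We write $\ell=\min X$ and $r=\max X$. The set $N$ of $n$ agents is partitioned into $A$ and $D$, of sizes $a\ge1$ and $d\ge1$. Agent $i$ has a linear order $R_i$ on $X$, with strict part $P_i$. We do not assume continuity.

The order $R_i$ is \textbf{single-peaked} if it has a peak $\rho_i\in X$ such that $x\,P_i\,y$ whenever $y<x\le\rho_i$ or $\rho_i\le x<y$. It is \textbf{single-dipped} if its reverse is single-peaked. The best alternative of a single-dipped order is $\ell$ or $r$. The domain $\mathcal R$ consists of all profiles that are single-peaked on $A$ and single-dipped on $D$.

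A set $B\subseteq X$ is an \textbf{upper set} of $R_i$ if $x\in B$ and $y\,P_i\,x$ imply $y\in B$. Upper sets are intervals of $X$ or complements of intervals, so they are Borel sets. A \textbf{rule} is a function $f:\mathcal R\to X$. A \textbf{random rule} $\varphi$ assigns to each profile a Borel probability measure on $X$. We regard rules as degenerate random rules.

\textbf{Strategy-Proofness:} For each $R\in\mathcal R$, each $i\in N$, each $R_i'$ of $i$'s type, and each upper set $B$ of $R_i$, we have $\varphi(R)(B)\ge\varphi(R_i',R_{-i})(B)$.

For a rule, this is the usual requirement $f(R)\,R_i\,f(R_i',R_{-i})$.

\textbf{Type-Anonymity:} The outcome is unchanged when preferences are permuted within $A$ and within $D$.

\begin{definition}
The \textbf{opposition} to $x\in X$ at $R$ is $\max_{y\in X}|\{i\in N:y\,P_i\,x\}|$. The \textbf{expected opposition} to a lottery $p$ at $R$ is
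\[
\sup_{y\in X}\ \sum_{i\in N}p(\{x:y\,P_i\,x\}).
\]
The \textbf{guarantee} $\kappa(\varphi)$ is the supremum over $R\in\mathcal R$ of the expected opposition to $\varphi(R)$ at $R$.
\end{definition}

A \textbf{simple game} is a family $\W$ of nonempty coalitions, called \emph{winning}, that contains $N$ and is closed under supersets. A coalition $B$ is \textbf{blocking} if it meets every winning coalition, or equivalently if $N\setminus B\notin\W$. At a profile $R$, the alternative $y$ \textbf{beats} $x$ if the set of \emph{supporters} $\{i:y\,P_i\,x\}$ is winning. The \textbf{core} is the set of unbeaten alternatives. In the \emph{quota game} $\W_q=\{C\subseteq N:|C|\ge q\}$, with $1\le q\le n$, the core consists of the alternatives whose opposition is less than $q$.

\section{Preliminaries}\label{s2}

\subsection{The two-step rules}

In the rules of \citet{gallo}, one first takes the median of the peaks (restricted to the range of the rule) and of $a+1$ fixed locations. Each fixed location is an alternative in the range or a pair of contiguous ones. If the median is a pair, the choice between its members depends on how many agents of each type prefer the left one. Two kinds of rules in this family use just one step:
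\begin{itemize}
\item the \textbf{median rule} selects the $\lceil a/2\rceil$-th smallest peak;
\item an \textbf{endpoint quota rule} selects $\ell$ if the number of agents in $D$ who prefer $\ell$ to $r$ reaches a given quota, and selects $r$ otherwise.
\end{itemize}
Both are strategy-proof and type-anonymous. Our proofs do not use the characterizations of \citet{agv} and \citet{gallo}.

\subsection{Three elementary facts}

As a pair of alternatives moves to the right, single-peaked agents turn towards its left member and single-dipped agents towards its right member.

\begin{lemma}\label{compare}
Let $x<y$ and $x'<y'$, with $x\le x'$ and $y\le y'$. If $i\in A$ and $y'\,P_i\,x'$, then $y\,P_i\,x$. If $i\in D$ and $y\,P_i\,x$, then $y'\,P_i\,x'$.
\end{lemma}

\begin{proof}
Let $i\in A$ and $y'\,P_i\,x'$. Then $\rho_i>x'$. If $y\le\rho_i$, the claim is immediate. Otherwise $y\,R_i\,y'\,P_i\,x'\,R_i\,x$. The second claim follows by reversing the order.
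\end{proof}

\begin{lemma}\label{invariance}
Let $\varphi$ be strategy-proof, and let $B$ be an upper set of both $R_i$ and $R_i'$. Then $\varphi(R)(B)=\varphi(R_i',R_{-i})(B)$.
\end{lemma}

\begin{proof}
Apply strategy-proofness in both directions.
\end{proof}

The third fact allows us to work with finitely many alternatives. Split $X$ into $m$ nonempty consecutive intervals, called \textbf{segments}. Every single-peaked order of the segments can be \textbf{lifted} to a single-peaked order of $X$ that ranks the segments in the given way. To do so, choose a peak in the best segment. Within that segment, rank the points weakly to the right of the peak above the others, and in all remaining comparisons inside a segment prefer the point closer to the peak. Single-dipped orders are lifted by reversal.

Fix one lift for each type and order. A strategy-proof random rule $\varphi$ on $X$ then induces a strategy-proof random rule on the segments, because upper sets lift to upper sets. The guarantee of the induced rule is at most $\kappa(\varphi)$, because an agent who prefers one segment to another prefers each point of the first to each point of the second.

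\section{The core on the mixed domain}\label{s3}

Mixing the two types brings back majority cycles. In the examples, $213$ denotes the order with $2$ first and $3$ last.

\begin{example}\label{e1}
Let $X=\{1,2,3\}$ and $a=d=6$. Four agents in $A$ have the order $213$, four agents in $D$ have $132$, and the other four agents have $321$. Eight of the twelve agents prefer $2$ to $1$, eight prefer $3$ to $2$, and eight prefer $1$ to $3$.
\end{example}

One might expect more alternatives to produce stronger cycles, as they do on the unrestricted domain. We show that they do not.

Fix a simple game and a profile. If $y$ beats $x$ and the supporters in $A$ form a blocking coalition, we say that the defeat is \textbf{carried by $A$}. If $A$ is blocking, let
\[
u_0=\max_{B\subseteq A\text{ blocking}}\ \min_{i\in B}\rho_i,
\qquad
v_0=\min_{B\subseteq A\text{ blocking}}\ \max_{i\in B}\rho_i.
\]
If $A$ is not blocking, let $u_0=\ell$ and $v_0=r$.

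\begin{lemma}\label{uv}
(i) No $x\le u_0$ is beaten by a smaller alternative, and no $x\ge v_0$ is beaten by a larger one.
(ii) If a defeat of $x$ by $y$ is carried by $A$, then $x<u_0$ when $y>x$, and $x>v_0$ when $y<x$.
\end{lemma}

\begin{proof}
If $A$ is not blocking, (i) is trivial and (ii) is vacuous. Otherwise, a blocking coalition has all its peaks weakly above $u_0$, and its members prefer any $x\le u_0$ to every smaller alternative. This gives (i). For (ii), an agent in $A$ who prefers $y>x$ to $x$ has her peak above $x$. The statements about $v_0$ are symmetric.
\end{proof}

\begin{theorem}\label{t1}
For a simple game $\W$, the following statements are equivalent:
\begin{itemize}
\item[(i)] The core is nonempty at every $R\in\mathcal R$.
\item[(ii)] For each $C\in\W$, at least one of $C\cap A$ and $C\cap D$ is blocking.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Suppose that $C$ is winning and that neither of its parts is blocking. Split $X$ into segments $1,2,3$. Give the order $213$ to $C\cap A$, the order $132$ to $C\cap D$, and the order $321$ to everyone else. Then $N\setminus(C\cap D)$ prefers $2$ to $1$, $N\setminus(C\cap A)$ prefers $3$ to $2$, and $C$ prefers $1$ to $3$. These three coalitions are winning, so the core of the lifted profile is empty.

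(ii)$\Rightarrow$(i). Suppose that at some profile each $x\in X$ is beaten by some $\beta(x)$. Lemma~\ref{uv}(i) gives $u_0<v_0$, since otherwise $u_0$ is unbeaten. It also gives $\beta(u)>u$ on $X^-=X\cap[\ell,u_0]$ and $\beta(v)<v$ on $X^+=X\cap[v_0,r]$.

Let $Y^-\subseteq X^-$ and $Y^+\subseteq X^+$ consist of the points $x$ whose defeat by $\beta(x)$ is not carried by $A$. By statement (ii), the supporters in $D$ of each such defeat form a blocking coalition. By Lemma~\ref{uv}(ii), $u_0\in Y^-$ and $v_0\in Y^+$. For $u\in X^-$ and $v\in X^+$, we claim that
\begin{align}
u\le\beta(v)\text{ and }\beta(u)\le v\quad&\Longrightarrow\quad u\notin Y^-\text{ and }v\notin Y^+,\label{c1}\\
\beta(v)\le u\text{ and }v\le\beta(u)\quad&\Longrightarrow\quad u\in Y^-\text{ and }v\in Y^+.\label{c2}
\end{align}
In the situation of \eqref{c1}, Lemma~\ref{compare} shows that no agent in $D$ supports both defeats. So the supporters in $D$ of either defeat miss a winning coalition and are not blocking. In the situation of \eqref{c2}, the same holds with $A$ in place of $D$. This proves the claim.

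Let $u^*=\inf Y^-$ and $v^*=\sup Y^+$. By compactness, $u^*\in X^-$ and $v^*\in X^+$. Take $u\in Y^-$. If $v=\beta(u)$ lies in $X^+$, then $\beta(v)<u$ by \eqref{c1}, and so $v\in Y^+$ by \eqref{c2}. Whether or not $\beta(u)$ lies in $X^+$, we therefore have $\beta(u)\le v^*$. Applying \eqref{c1} to $u$ and $v^*$ now gives $\beta(v^*)<u$. Together with the symmetric argument, this yields
\[
\beta(u)\le v^*,\ \ \beta(v^*)<u\quad\text{for all }u\in Y^-;
\qquad
\beta(v)\ge u^*,\ \ \beta(u^*)>v\quad\text{for all }v\in Y^+.
\]
It follows that $\beta(v^*)\le u^*$ and $\beta(u^*)\ge v^*$. By \eqref{c2}, $u^*\in Y^-$ and $v^*\in Y^+$. The last display then gives both $\beta(v^*)<u^*$ and $\beta(v^*)\ge u^*$, a contradiction.
\end{proof}

\begin{corollary}\label{k1}
The smallest guarantee among all rules is
\[
\min\{\lfloor 2n/3\rfloor,\ a+\lfloor d/2\rfloor,\ d+\lfloor a/2\rfloor\}.
\]
\end{corollary}

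\begin{proof}
In $\W_q$, a coalition is blocking if and only if it has more than $n-q$ members. So statement (ii) of Theorem~\ref{t1} fails if and only if $\min\{a,n-q\}+\min\{d,n-q\}\ge q$. This is equivalent to the three inequalities $3q\le2n$, $2q\le n+a$ and $2q\le n+d$. The largest such $q$ is the stated number.
\end{proof}

\section{Strategy-proof rules}\label{s4}

For the society of Example~\ref{e1}, Corollary~\ref{k1} says that the opposition can always be held to eight agents. The one-step rules fail to do so.

\begin{example}[Cont.\ of Example~\ref{e1}]
Suppose that three agents in $A$ have the order $123$ and all other agents have $321$. The median rule selects $1$, and nine agents prefer $3$. Suppose instead that all peaks are at $2$, and that $D$ is evenly divided between $123$ and $321$. Any endpoint quota rule selects $1$ or $3$, and nine agents prefer $2$.
\end{example}

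Each of these failures comes from ignoring one type. Nevertheless, no strategy-proof rule does better. The relevant condition is that of Theorem~\ref{t1} with its quantifiers exchanged.

\begin{theorem}\label{t2}
For a simple game $\W$, the following statements are equivalent:
\begin{itemize}
\item[(i)] Some strategy-proof rule selects from the core at every $R\in\mathcal R$.
\item[(ii)] Some strategy-proof random rule gives probability one to a subset of the core at every $R\in\mathcal R$.
\item[(iii)] Either $C\cap A$ is blocking for all $C\in\W$, or $C\cap D$ is blocking for all $C\in\W$.
\end{itemize}
If these statements hold and $\W$ is invariant under permutations within $A$ and within $D$, then the rule in (i) can be taken to be type-anonymous.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).

(ii)$\Rightarrow$(iii). Let $\varphi$ be as in (ii), and suppose that (iii) fails. Take $C,C'\in\W$ such that $S=C\cap A$ and $T=C'\cap D$ are not blocking. Put $S'=A\setminus S$ and $T'=D\setminus T$. The coalitions $S\cup D\supseteq C$, $N\setminus S$, $A\cup T\supseteq C'$ and $N\setminus T$ are winning. In other words, the union of any three of $S,S',T,T'$ is winning. Split $X$ into segments $1,2,3$ and lift the following profiles.
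\[
\begin{array}{c|cccc}
 & S & S' & T & T'\\\hline
R^1 & 123 & 231 & 123 & 312\\
R^2 & 123 & 321 & 132 & 312\\
R^3 & 213 & 321 & 132 & 321
\end{array}
\]
At $R^1$, three of the four groups prefer $1$ to $2$, and three prefer $2$ to $3$. So $\varphi(R^1)$ gives probability one to segment $1$. From $R^1$ to $R^2$, the agents in $S'$ keep segment $1$ last and the agents in $T$ keep it first. By Lemma~\ref{invariance}, applied to one agent at a time, $\varphi(R^2)$ gives probability one to segment $1$.

At $R^3$, three groups prefer $3$ to $2$, and three prefer $2$ to $1$. From $R^3$ to $R^2$, the agents in $S$ keep segment $3$ last and the agents in $T'$ keep it first. So $\varphi(R^2)$ also gives probability one to segment $3$, a contradiction.

(iii)$\Rightarrow$(i). In the first case of (iii), every defeat is carried by $A$, so $u_0$ is unbeaten by Lemma~\ref{uv}. The rule that selects $u_0$ is a generalized median \citep{moulin}. It is strategy-proof because an agent with $\rho_i<u_0$ cannot lower it and an agent with $\rho_i>u_0$ cannot raise it.

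In the second case, let $T$ be the set of agents in $D$ whose best alternative is $\ell$. Select $\ell$ if $T$ is blocking, and $r$ otherwise. This is a monotone vote between two alternatives, so it is strategy-proof. If $T$ is blocking, then $\ell$ is unbeaten. If $r$ is beaten with supporters $C$, then $C\cap D\subseteq T$, so $T$ is blocking and $r$ is not selected.

Both rules are type-anonymous when $\W$ has the stated invariance.
\end{proof}

\begin{corollary}\label{k2}
The smallest guarantee among strategy-proof rules is
\[
q^*=\min\{a+\lfloor d/2\rfloor,\ d+\lfloor a/2\rfloor\}.
\]
It is attained by the median rule or by an endpoint quota rule. Moreover, no strategy-proof random rule keeps the opposition to its realized outcome below $q^*$ with probability one at every profile.
\end{corollary}

\begin{proof}
For $\W_q$, statement (iii) of Theorem~\ref{t2} fails if and only if $q-d\le n-q$ and $q-a\le n-q$, that is, if and only if $q\le q^*$. This gives both lower bounds. At most $\lfloor a/2\rfloor$ agents in $A$ prefer a given alternative to the median peak. At most $\lfloor d/2\rfloor$ agents in $D$ prefer a given alternative to the endpoint chosen with quota $\lceil d/2\rceil$. So one of these two rules attains $q^*$.
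\end{proof}

Up to rounding, Corollaries~\ref{k1} and \ref{k2} show that strategy-proofness worsens the guarantee exactly when each type makes up more than a third of the society.

\section{Strategy-proof random rules}\label{s5}

\subsection{A lottery between the two steps}

The median rule may be opposed by all of $D$, and an endpoint quota rule by all of $A$. A lottery can exploit the fact that a single-dipped agent never prefers an alternative to two others that lie on opposite sides of it.

\begin{example}
Select $\ell$, the median peak and $r$ with probability $1/3$ each, and let $y$ be weakly to the right of the median. An agent in $D$ whose best alternative is $\ell$ prefers $y$ to at most one of the three outcomes. An agent in $D$ whose best alternative is $r$ prefers $y$ to at most two. The case of $y$ to the left is symmetric. So if $a=d$ and $D$ is evenly divided, the expected opposition is at most $5a/6+d/2=2n/3$.
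\end{example}

When $D$ is not evenly divided, the probabilities of the endpoints have to respond to its vote.

\begin{definition}\label{lottery}
Let $\sigma\in[1/2,3/5]$ and $\theta=\sigma^2$. For $\tau\in[0,1/2]$, put
\[
s^+(\tau)=\min\{1-\theta,\ (1-\sigma)^2/\tau\},\qquad s^-(\tau)=1-\theta-s^+(\tau),
\]
where $s^+(0)=1-\theta$. For $\tau\in(1/2,1]$, put $s^\pm(\tau)=s^\mp(1-\tau)$. Let $\tau$ be the share of the agents in $D$ whose best alternative is $\ell$. The \textbf{median--endpoint lottery} $\varphi_\sigma$ selects the median peak with probability $\theta$, selects $\ell$ with probability $s^-(\tau)$, and selects $r$ with probability $s^+(\tau)$.
\end{definition}

\subsection{The optimal guarantee}

\begin{theorem}\label{t3}
Let $V(a,d)$ be given by \eqref{V}.
\begin{itemize}
\item[(i)] Some lottery over strategy-proof and type-anonymous rules has guarantee at most $V(a,d)$.
\item[(ii)] For each $\varepsilon>0$ there is $m(\varepsilon)$, independent of $a$ and $d$, such that if $|X|\ge m(\varepsilon)$, then every strategy-proof random rule $\varphi$ satisfies
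\[
\kappa(\varphi)\ge V(a,d)-\tfrac32-\varepsilon n.
\]
In particular, $\kappa(\varphi)\ge V(a,d)-\frac32$ if $X$ is infinite.
\end{itemize}
\end{theorem}

We prove part (i) here and part (ii) in Section~\ref{s6}.

\begin{proof}[Proof of (i)]
If $a\ge3d/2$, take the median rule. Otherwise consider $\varphi_\sigma$. Since $\sigma\le3/5$, we have
\begin{equation}\label{key}
1-\theta\le4(1-\sigma)^2.
\end{equation}
Hence $s^-(\tau)\le(1-\theta)/2$ for $\tau\le1/2$, and $s^-$ is nondecreasing on $[0,1]$, from $0$ to $1-\theta$. So $\varphi_\sigma$ is a fixed lottery over the median rule and endpoint quota rules, and it is strategy-proof.

Fix a profile and an alternative $y$. The agents in $A$ contribute at most $a(1-\theta)+a\theta/2$ to the expected number of agents who prefer $y$ to the outcome.

Turn to $D$, and suppose that $y$ is weakly to the right of the median. An agent whose best alternative is $r$ contributes at most $\theta+s^-$. An agent whose best alternative is $\ell$ cannot prefer $y$ to both the median and $r$, so she contributes at most $\max\{\theta,s^+\}$. The case of $y$ to the left is symmetric. Thus the average contribution in $D$ is at most the largest of
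\begin{align*}
F_1&=\theta+(1-\tau)s^-, & F_3&=(1-\tau)(1-s^+)+\tau s^+,\\
F_2&=\theta+\tau s^+, & F_4&=\tau(1-s^-)+(1-\tau)s^-.
\end{align*}
We show that each is at most $G=\sigma^2+(1-\sigma)^2$. By symmetry, assume $\tau\le1/2$. Then $F_2\le G$ by the definition of $s^+$, and $F_3-F_4=(1-2\tau)\theta\ge0$. If $s^-=0$, then $F_1\le F_2$ and $F_3\le F_2$. If $s^->0$, then $s^+=(1-\sigma)^2/\tau$, and
\[
F_3=1-\tau-\frac{(1-\sigma)^2}{\tau}+2(1-\sigma)^2\le1-2(1-\sigma)+2(1-\sigma)^2=G.
\]
In this case \eqref{key} also gives
\[
s^-\le\frac{(1-\sigma)^2}{\tau(1-\tau)}-\frac{(1-\sigma)^2}{\tau}=\frac{(1-\sigma)^2}{1-\tau},
\]
so $F_1\le G$. We conclude that
\[
\kappa(\varphi_\sigma)\le a(1-\sigma^2/2)+dG=n-2d\sigma+\tfrac12(4d-a)\sigma^2.
\]
Take $\sigma=2d/(4d-a)$ if $a\le2d/3$, and $\sigma=3/5$ otherwise. The right side then equals $V(a,d)$.
\end{proof}

The ratio $V(a,d)/n$ is largest at $a=3d/2$, where it equals $7/10$. At $a=d$ it equals $67/100$. So when $X$ is infinite, $a=d$ and $n>450$, no strategy-proof random rule matches, even in expectation, the guarantee of $2n/3$ that is available without incentive constraints.

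\section{The lower bound for random rules}\label{s6}

The idea is to find a window of alternatives in which the rule behaves almost like a median--endpoint lottery. When all peaks lie in this window, the single-dipped agents can hardly move probability into it, out of it or within it. Challengers at the two ends of the window then yield four inequalities that correspond to $F_1,\dots,F_4$.

Fix a strategy-proof random rule $\varphi$ and integers $k,h\ge1$. Put
\[
b=k+2,\qquad m=b^h,\qquad \Gamma=(k+5)2^{k+4},\qquad \eta=\frac{4+4\Gamma+4b\Gamma}{h},
\]
and suppose that $|X|\ge m$. We prove that
\begin{equation}\label{goal}
\kappa(\varphi)\ge V(a,d)-\frac32-\frac{a}{2k}-3n\eta.
\end{equation}
Theorem~\ref{t3}(ii) follows by choosing first $k\ge1/\varepsilon$ and then $h$ so that $3\eta\le\varepsilon/2$.

\subsection{Players and swaps}

Let $\tau_0=(2d-a)/(4d-a)$ if $a\le2d/3$, and $\tau_0=2/5$ otherwise. Put $t_0=\lfloor\tau_0d\rfloor$, so that $t_0\le d/2$. Divide $A$ into $k$ groups of size at most $\lceil a/k\rceil$. Divide $D$ into five groups so that each of $t_0$, $\lfloor d/2\rfloor$, $\lceil d/2\rceil$ and $d-t_0$ is the size of a union of groups. Groups may be empty. We call the $k+5$ groups \textbf{players}, and we let all members of a player report the same order.

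Split $X$ into segments $M=\{0,\dots,m-1\}$, and let $\psi$ be the induced random rule of the players on $M$. It is strategy-proof for each player, as we see by changing the reports of its members one at a time. When we count opponents, we count agents rather than players. Let $\Lo$ be the order that prefers lower alternatives and $\Hi$ the order that prefers higher ones. Both are admissible for both types.

A \textbf{swap} exchanges two alternatives that are adjacent in an order and leaves the order in the player's domain. Part (i) of the next lemma is a known property of the two domains \citep[see][]{sato,farace}. Part (ii) uses the commutation argument of \citet{gibbard}, which \citet{farace} applies when all agents have the same domain. We give the proof because our players have different domains.

\begin{lemma}\label{swap}
(i) Any two orders of a player are joined by a sequence of swaps that exchanges once each pair on which they disagree, and exchanges no other pair.

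(ii) For each player $i$, each set $K$ of other players and each pair $x<z$, there is $w_i^K(x,z)\ge0$ with the following property. Whenever $i$ swaps $z$ above $x$ while $K$ is the set of other players who prefer $z$ to $x$, probability $w_i^K(x,z)$ moves from $x$ to $z$, and nothing else changes.
\end{lemma}

\begin{proof}
An order on $M$ is single-peaked if and only if all its upper sets are intervals. We argue for a single-peaked player $i$; the other case follows by reversing her orders.

(i) Let $R_i\ne R_i'$. If their peaks differ, let $v$ be the neighbor of the peak of $R_i$ on the side of the peak of $R_i'$. Otherwise, let $v$ be the alternative that $R_i'$ ranks at the first position where the two orders differ. In both cases, $R_i'$ ranks $v$ above the immediate predecessor of $v$ in $R_i$, and exchanging these two keeps all upper sets intervals. This swap removes one disagreement. Repeat.

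(ii) A swap changes only one upper set. By Lemma~\ref{invariance} and strategy-proofness, it moves some probability $\omega\ge0$ from $x$ to $z$ and changes nothing else. Consider a second swap, of a different pair $\{u,v\}$, such that the two swaps can be made in either order. Comparing the two routes gives
\[
\omega(e_z-e_x)+\zeta'(e_v-e_u)=\zeta(e_v-e_u)+\omega'(e_z-e_x).
\]
Here the $e$'s are unit vectors, $\zeta$ is the amount moved by the second swap, and primes denote amounts moved after the other swap has been made. Linear independence gives $\omega=\omega'$. By (i), it follows that $\omega$ depends on the other players only through $K$.

It remains to vary $R_i$. Let $B$ be the set of alternatives that $i$ ranks above both $x$ and $z$. The sets $B$, $B\cup\{x\}$, $B\cup\{z\}$ and $B\cup\{x,z\}$ are intervals, so $B$ is the set of alternatives strictly between $x$ and $z$. By (i), any two orders from which the swap can be made are thus joined by swaps inside $B$ or inside $M\setminus(B\cup\{x,z\})$. These commute with the swap of $x$ and $z$, so they leave $\omega$ unchanged.
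\end{proof}

Let $w_A(x,z)$ be the sum of $w_i^K(x,z)$ over all single-peaked players $i$ and all $K$. Define $w_D(x,z)$ likewise for the single-dipped players. Each sum has at most $\Gamma$ terms. We always pass from one profile to another one player at a time, along the sequences of Lemma~\ref{swap}(i). In such a passage, the single-peaked players move at most $w_A(x,z)$ across a pair $x<z$, and the single-dipped players move at most $w_D(x,z)$.

\begin{lemma}\label{budget}
We have $\sum_{x<z}(z-x)\,w_A(x,z)\le\Gamma m$ and $\sum_{x<z}w_D(x,z)\le\Gamma$.
\end{lemma}

\begin{proof}
Fix $i$ and $K$. Let the players in $K$ report $\Hi$ and the remaining players other than $i$ report $\Lo$, and move $i$ from $\Lo$ to $\Hi$. Every pair is swapped once. The mean of the outcome rises by $\sum_{x<z}(z-x)w_i^K(x,z)$, so this sum is at most $m$.

Now let $i$ be single-dipped. Once she prefers $x$ to some lower alternative, she prefers every higher alternative to $x$. So $x$ gives away all the amounts $w_i^K(x,z)$, $z>x$, before it receives anything. Their sum is therefore at most the initial probability of $x$, and $\sum_{x<z}w_i^K(x,z)\le1$. Sum over $i$ and $K$.
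\end{proof}

\subsection{The choice of a window}

For $x\in M$, let $\mu(x)$ be the sum of $\psi(\Lo,\dots,\Lo)(x)$, $\psi(\Hi,\dots,\Hi)(x)$, and the weights $w_D$ of all pairs containing $x$. By Lemma~\ref{budget}, $\mu(M)\le2+2\Gamma$.

Consider points $c_0<c_1<\dots<c_{k+1}$ of $M$ with a common spacing $\Delta$. Their \textbf{window} is $I=M\cap[c_0,c_{k+1}]$. A pair $x<z$ is \textbf{long} if $z-x\ge\Delta$ and at least one of $x,z$ lies in $I$.

\begin{lemma}\label{window}
The points can be chosen so that $\mu(I)+\sum_{(x,z)\text{ long}}w_A(x,z)\le\eta$.
\end{lemma}

\begin{proof}
Draw $j$ uniformly from $\{0,\dots,h-1\}$ and let $\Delta=b^j$. Cut $M$ into consecutive blocks of $b^{j+1}$ points, draw one block uniformly, and let $c_0$ be its first point. The window lies inside this block. So a given point lies in $I$ with probability at most $\frac1h\sum_jb^{j+1}/m\le2/h$. A given pair $x<z$ is long with probability at most
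\[
\frac1h\sum_{j:\,b^j\le z-x}\frac{2b^{j+1}}{m}\le\frac{4b(z-x)}{hm}.
\]
By Lemma~\ref{budget}, the expected value of the quantity in the statement is at most $(4+4\Gamma+4b\Gamma)/h=\eta$.
\end{proof}

Fix such points. Let $J^-$ and $J^+$ be the parts of $M$ to the left and to the right of $I$; either may be empty. The two challengers will be $y_-=c_0$ and $y_+=c_{k+1}$.

The single-peaked player $\nu\in\{1,\dots,k\}$ has her peak at $c_\nu$ and one of two orders:
\begin{align*}
Q^+_\nu&:\quad c_\nu,\ c_\nu+1,\dots,y_+,\quad c_\nu-1,\dots,y_-,\quad\text{then }J^-,\text{ then }J^+;\\
Q^-_\nu&:\quad c_\nu,\ c_\nu-1,\dots,y_-,\quad c_\nu+1,\dots,y_+,\quad\text{then }J^-,\text{ then }J^+.
\end{align*}
Within $J^-$ and $J^+$, she prefers points closer to $I$. We write $Q^+$ and $Q^-$ for the two resulting subprofiles.

\begin{lemma}\label{quiet}
(i) Changing the reports of the single-dipped players moves at most $\eta$ in total across pairs that meet $I$.

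(ii) Whatever the single-dipped players report, $y_+$ has probability at most $\eta$ under $Q^+$, and $y_-$ has probability at most $\eta$ under $Q^-$.
\end{lemma}

\begin{proof}
The amount in (i) is at most $\mu(I)$. For (ii), pass from $(\Lo,\dots,\Lo)$ to the given profile with $Q^+$. Among the pairs containing $y_+$, the order $Q_\nu^+$ disagrees with $\Lo$ only on the pairs $(x,y_+)$ with $x<c_\nu$. These pairs are long. So the final probability of $y_+$ is at most $\mu(y_+)+\sum_{\text{long}}w_A\le\eta$. For $y_-$, start from $(\Hi,\dots,\Hi)$.
\end{proof}

Let $T\subseteq D$ be a union of players, and let $Z_T$ be the subprofile in which $T$ reports $\Lo$ and $D\setminus T$ reports $\Hi$. The sets $I$ and $I\cup J^-$ are upper sets of both $Q_\nu^+$ and $Q_\nu^-$. By Lemma~\ref{invariance}, the probabilities of $J^-$, $I$ and $J^+$ are therefore the same at $(Q^+,Z_T)$ and at $(Q^-,Z_T)$. Denote them by $s_T^-$, $\theta_T$ and $s_T^+$, and put $\theta=\theta_\emptyset$. Lemma~\ref{quiet}(i) gives $\theta_T\ge\theta-\eta$.

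\subsection{The opposition of the single-peaked agents}

Let $\pi_+$ be the expected number of agents in $A$ who prefer $y_+$ to the outcome at $(Q^+,Z_\emptyset)$. Define $\pi_-$ in the same way with $y_-$ and $(Q^-,Z_\emptyset)$.

\begin{lemma}\label{peaked}
$\displaystyle\frac{\pi_++\pi_-}{2}\ge a\Bigl(1-\frac\theta2\Bigr)-\frac{\lceil a/k\rceil}{2}-\frac{a\eta}{2}$.
\end{lemma}

\begin{proof}
Pass from $(Q^-,Z_\emptyset)$ to $(Q^+,Z_\emptyset)$, changing the players in the order $k,k-1,\dots,1$. Player $\nu$ moves probability from $x$ to $z$ only when $x,z\in I$ and $x<c_\nu<z$. Thus an alternative gives probability only to changes by players with a higher peak, and receives it only from changes by players with a lower peak. All its giving precedes all its receiving, so no probability needs to be moved twice.

The moves therefore define a joint distribution of outcomes $\xi^-$ and $\xi^+$ at the two profiles. Either $\xi^-=\xi^+$, or $(\xi^-,\xi^+)$ is a swapped pair inside $I$. They form a long pair with probability at most $\eta$.

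With probability $1-\theta$, both outcomes lie outside $I$. Then all of $A$ prefers the challenger to the outcome at both profiles. With probability at least $\theta-\eta$, both lie in $I$ and $0\le\xi^+-\xi^-<\Delta$. Then at most one player has her peak in $[\xi^-,\xi^+]$. The agents with a peak below $\xi^-$ prefer $y_-$ to $\xi^-$ under $Q^-$, and those with a peak above $\xi^+$ prefer $y_+$ to $\xi^+$ under $Q^+$. Hence
\[
\pi_++\pi_-\ge2a(1-\theta)+(\theta-\eta)(a-\lceil a/k\rceil)\ge2a-a\theta-\lceil a/k\rceil-a\eta.\qedhere
\]
\end{proof}

\subsection{The opposition of the single-dipped agents}

We need two more single-dipped orders:
\begin{align*}
\Lo^*&:\quad J^-\text{ from left to right, then }J^+\text{ from right to left, then }I\text{ from right to left};\\
\Hi^*&:\quad J^+\text{ from right to left, then }J^-\text{ from left to right, then }I\text{ from left to right}.
\end{align*}

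\begin{lemma}\label{four}
Let $\kappa'=\kappa(\varphi)+(a+2d)\eta$. For each union $T\subseteq D$ of players, with $t=|T|$,
\begin{align}
\kappa'&\ge\pi_++d\theta_T+(d-t)s_T^-,\label{E1}\\
\kappa'&\ge\pi_-+d\theta_T+ts_T^+,\label{E2}\\
\kappa'&\ge\pi_++(d-t)(1-s_T^+)+ts_T^+,\label{E3}\\
\kappa'&\ge\pi_-+t(1-s_T^-)+(d-t)s_T^-.\label{E4}
\end{align}
\end{lemma}

\begin{proof}
Under $Q^\pm$, the number of agents in $A$ who prefer $y_\pm$ to $x$ equals $a$ for every $x\notin I$. By Lemma~\ref{quiet}(i), its expectation is thus at least $\pi_\pm-a\eta$, whatever the single-dipped players report. It remains to count the agents in $D$.

At $(Q^+,Z_T)$, the agents in $T$ prefer $y_+$ to every point of $J^+$. The other agents in $D$ prefer $y_+$ to every point outside $J^+\cup\{y_+\}$. With Lemma~\ref{quiet}(ii), this gives \eqref{E3}. In the same way, the profile $(Q^-,Z_T)$ and the challenger $y_-$ give \eqref{E4}.

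Next, start from $(Q^+,Z_T)$ and let $T$ change from $\Lo$ to $\Lo^*$. No pair with one point in $J^-$ and the other in $J^+$ is swapped. By Lemma~\ref{quiet}(i), the probabilities of $I$ and of $I\cup J^-$ fall by at most $\eta$. At the new profile, all of $D$ prefers $y_+$ to every point of $I\setminus\{y_+\}$, and $D\setminus T$ also prefers $y_+$ to every point of $J^-$. By Lemma~\ref{quiet}(ii), the agents in $D$ contribute at least
\[
t(\theta_T-2\eta)+(d-t)(\theta_T+s_T^--2\eta).
\]
This gives \eqref{E1}. For \eqref{E2}, start from $(Q^-,Z_T)$, let $D\setminus T$ change from $\Hi$ to $\Hi^*$, and use the challenger $y_-$.
\end{proof}

\subsection{The bound}

We eliminate $s_T^-$ and $s_T^+$ in two ways.

First, weight \eqref{E1} by $t/d$ and \eqref{E2} by $(d-t)/d$. Since $s_T^-+s_T^+=1-\theta_T$,
\[
\kappa'\ge\frac{t\pi_++(d-t)\pi_-}{d}+d\theta_T+\frac{t(d-t)}{d}(1-\theta_T).
\]
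We average this inequality over two sets $T$, of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. For both, $t(d-t)/d\ge d/4-1$.

Second, for $|T|=t_0$, weight \eqref{E3} by $t_0/(d-t_0)$ and \eqref{E2} by $(d-2t_0)/(d-t_0)$. The terms in $s_T^+$ cancel, and
\[
\kappa'\ge\frac{t_0\pi_++(d-2t_0)\pi_-}{d-t_0}+t_0+d\,\frac{d-2t_0}{d-t_0}\,\theta_T.
\]
For $|T|=d-t_0$, the same weights on \eqref{E4} and \eqref{E1} give this inequality with $\pi_+$ and $\pi_-$ exchanged. We average the two. Note that $t_0\ge\tau_0d-1$ and $(d-2t_0)/(d-t_0)\ge(1-2\tau_0)/(1-\tau_0)$.

In both averages, $\pi_+$ and $\pi_-$ have weight $1/2$. In each of the averaged inequalities, the coefficient of $\theta_T$ lies in $[0,d]$, so replacing $\theta_T$ by $\theta$ costs at most $d\eta$. Let
\[
\kappa''=\kappa(\varphi)+3n\eta+\tfrac12\lceil a/k\rceil+1.
\]
With Lemma~\ref{peaked}, the two averages give
\begin{align}
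\kappa''&\ge a+\frac d4+\theta\,\frac{3d-2a}{4},\label{G1}\\
\kappa''&\ge a+\tau_0d+\theta\Bigl(d\,\frac{1-2\tau_0}{1-\tau_0}-\frac a2\Bigr).\label{G2}
\end{align}
There are three cases.
\begin{itemize}
\item If $a\le2d/3$, the coefficient of $\theta$ in \eqref{G2} is zero by the choice of $\tau_0$. Hence $\kappa''\ge a+\tau_0d=n-2d^2/(4d-a)$.
\item If $2d/3\le a\le3d/2$, then $\tau_0=2/5$. The right side of \eqref{G1} is nondecreasing in $\theta$, and that of \eqref{G2} is nonincreasing. At $\theta=9/25$ both equal $(41a+26d)/50$. So one of them is at least this value at every $\theta$.
\item If $a\ge3d/2$, then \eqref{G1} and $\theta\le1$ give $\kappa''\ge d+a/2$.
\end{itemize}
In all cases $\kappa''\ge V(a,d)$. Since $\lceil a/k\rceil\le a/k+1$, this proves \eqref{goal} and completes the proof of Theorem~\ref{t3}.\hfill$\square$

\section{Concluding Remarks}\label{s7}

We have measured the rules of \citet{gallo} by the largest coalition that can unite against their outcome. By this measure they cannot be improved within the class of strategy-proof rules. With infinitely many locations, lotteries over them cannot be improved by more than $3/2$ agents within the class of strategy-proof random rules. The loss relative to the two-thirds benchmark is thus due to strategy-proofness and not to type-anonymity. Moreover, each rule needed for these guarantees uses only one of the two steps. A case for combining the steps must rest on some other criterion, such as average performance.

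Theorems~\ref{t1} and \ref{t2} are exact for every compact set of at least three locations. The lower bound in Theorem~\ref{t3} needs many locations, and the number $m(\varepsilon)$ given by our proof is very large. We do not determine the best random rule for a small set of locations. Nor do we cover mechanisms that ask for cardinal utilities and require truthfulness only for the agent's actual utility function. Whether such mechanisms can go below $V(a,d)$ in large societies remains open.

\end{document}
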